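# Horizon-Free Policy Learning in Slowly Evolving Latent-State Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender system may interact with a user many thousands of times while the user's latent state changes only a few times. We show that this separation of time scales alone removes the horizon from the sample complexity of policy learning. Consider a POMDP with $m$ actions and horizon $H$ whose state changes with probability at most $\lambda$ per event, and which is otherwise arbitrary. Once $\lambda H$ exceeds an absolute constant, the minimax number of episodes needed to compete with a policy class is $(1+\lambda\sqrt m)^{\Theta(H)}$, up to the logarithm of the class size. The upper bound is achieved offline, by one open-loop behavior policy and without state estimation. The lower bound holds for all adaptive learners. We also quantify the benefit of action aggregation: for fixed $m$, logs that hold uniformly random actions for $k\ll 1/\lambda$ events have sample complexity $(k\lambda)^{-\Theta(\lambda H)}$.

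## 1 Introduction

The long-term value of a *recommender system (RS)* depends on how it affects a user's *latent state*, such as satisfaction or interests. These effects can take months to emerge [Hohnhold et al., 2015]. Mladenov et al. [2019] explain why this makes *reinforcement learning (RL)* difficult: horizons reach $10^4$–$10^5$ events, and the advantage of a single action is easily swamped by belief-state error. They propose holding actions fixed for several events, and prove that this enlarges advantages when the optimal Q-function is smooth. They also conjecture that part of the empirical gain comes from the better behavior policy that aggregation supplies.

Their analysis leaves open whether slow latent dynamics make long-term value learnable at all. With $m$ actions and horizon $H$, importance sampling can search a policy class $\Pi$ using about $m^H\log|\Pi|$ episodes [Kearns et al., 1999]. In general the exponential is unavoidable [Krishnamurthy et al., 2016]. Known improvements need further structure, such as few latent states, informative observations or fast mixing. An RS has little reason to expect any of these.

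We answer the question assuming only that the state changes with probability at most $\lambda$ per event. Our method is *temporal extrapolation*. Holding every action $c$ times longer makes the latent state move $c$ times faster relative to the action sequence. Only $c\ge1$ can be run, but the resulting statistics are analytic in $c$ and can be continued to $c=0$. There the state is frozen, so logged observations can be reordered to imitate any policy.

After an example (Sec. 2) and the formal model (Sec. 3), we make three contributions.

- One behavior policy evaluates every history-dependent policy with $(1+\lambda\sqrt m)^{O(H)}\le e^{O(\lambda H\sqrt m)}$ episodes, whatever the state and observation spaces (Sec. 4.1).
- This exponent is optimal up to an absolute constant, jointly in $\lambda$, $m$ and $H$, even for online learners (Sec. 4.2).
- Among uniform exploration schemes, only those holding actions for order $1/\lambda$ events are horizon-free. We give matching exponents for shorter holding times (Sec. 4.3).

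For two actions, constant accuracy and $\Lambda=\lambda H$ with $1\ll\Lambda\ll H$, the results compare as follows.

| Environment | Data | Episodes |
|---|---|---|
| arbitrary (previously known) | best possible | $2^{\Theta(H)}$ |
| slow | event-level uniform exploration | $(H/\Lambda)^{\Theta(\Lambda)}$ |
| slow | aggregated exploration, or best possible | $2^{\Theta(\Lambda)}$ |

## 2 User Impressions: An Illustrative Example

We adapt the *Choc–Kale* model of Mladenov et al. [2019]. Choc ($a=-1$) is engaging now but erodes satisfaction, and Kale ($a=+1$) does the reverse. Our user remembers $D$ impressions in $\{-1,+1\}$. After each event, with probability $\lambda$, a random impression is overwritten by the current item. The mean impression $x$ then satisfies
$$\mathbb E[x'\mid x,a]=\beta x+(1-\beta)a,\qquad \beta=1-\lambda/D.$$
In expectation this is the rescaled Choc–Kale exposure recursion. Engagement may depend arbitrarily on the impressions, the item and any number of hidden tastes.

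Suppose we want the value of a policy that reacts to every engagement signal. Random logs will almost never match its $H$ actions. We could instead log long runs of each item and pass the responses to the policy as it requests them. This would be exact for a user who never changed. For our user it is biased, because the responses reflect impressions left by the behavior policy. The bias persists as $H\to\infty$ with $\lambda H$ fixed, and it concerns the very effect we want to measure.

We must therefore cancel the latent changes caused by collecting responses, and insert those the target policy would have caused. One extrapolation will do both.

## 3 Problem Statement

Let $\mathcal M=\langle\mathcal S,\mathcal A,T,\mathcal Z,O,\mathfrak b_0\rangle$ be a time-homogeneous POMDP with $\mathcal A=\{1,\dots,m\}$, $m\ge2$, and countable $\mathcal S$ and $\mathcal Z$. When action $a$ is taken in state $s$, the observation $z\sim O(s,a,\cdot)$ and next state $s'\sim T(s,a,\cdot)$ are drawn independently. For $\lambda\in(0,1]$, we call $\mathcal M$ *$\lambda$-slow* if
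$$T(s,a,s)\ge1-\lambda\quad\text{for all }s,a.$$
Equivalently, the transition matrices are $T_a=(1-\lambda)I+\lambda K_a$ with $K_a$ stochastic. Thus each event independently ends in a hidden *tick* with probability $\lambda$, and a tick applies $K_a$. Every POMDP is $1$-slow.

A *policy* $\pi$ maps action–observation histories to action distributions. The *return* is a known function $g$ from $H$-event histories to $[0,1]$, and $V^\pi=\mathbb E^\pi[g]$. Our lower bounds use the usual return, the average of observed rewards. We write
$$\Lambda=\lambda H,\qquad \Gamma=H\log(1+\lambda\sqrt m).$$

The learner knows $m$, $H$, $\lambda$ and $g$. An *episode* starts from $\mathfrak b_0$ and may run longer than $H$ events. (Corollary 1 treats sessions whose length the learner cannot control.) A behavior policy is *open-loop* if it draws its action schedule in advance. Its random draws are logged.

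We say a behavior policy has *sample cost* $n$ at accuracy $\epsilon$ if there is an estimator with the following guarantee. For every $\lambda$-slow POMDP, finite class $\Pi$ and $\delta\in(0,1)$, it uses $\lceil n\log(2|\Pi|/\delta)\rceil$ episodes and, with probability at least $1-\delta$, estimates all $V^\pi$, $\pi\in\Pi$, within $\epsilon$. The policy with the largest estimate is then within $2\epsilon$ of the best in $\Pi$.

For example, $\Pi$ may contain all deterministic policies on a finite belief representation $\mathcal B$, so that $\log|\Pi|=|\mathcal B|\log m$. The guarantee concerns the true values of these policies, however far $\mathcal B$ is from a sufficient statistic.

## 4 Temporal Extrapolation

We present the method (Sec. 4.1), show that it is optimal (Sec. 4.2), and analyze the aggregation horizon (Sec. 4.3). Full proofs are in Appendix A.

### 4.1 Temporal Abstraction: Freezing the Latent State

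Fix a number of rounds $J$ and a mean batch size $\nu>0$. For a *dilation* $c\ge1$, the behavior policy $\rho_c$ does the following in each round $j=1,\dots,J$.

1. **Sweep.** For $a=1,\dots,m$, draw $n_{j,a}\ge0$ with $\Pr(n_{j,a}\ge i)=(1+1/\nu)^{-i}$, and make $n_{j,a}$ *probes* of $a$. A probe holds $a$ for a geometric number of events in $\{1,2,\dots\}$ with mean $c$. Only its first observation is kept, in queue $(j,a)$.
2. **Push.** Draw $b_j$ uniformly from $\mathcal A$. With probability $1/c$, hold $b_j$ for a $\mathrm{Poisson}(c/\lambda)$ number of events and discard the observations. Otherwise go directly to the next round.

All draws are independent.

To *replay* a policy $\pi$ on such a log, mark each $t\in\{1,\dots,H-1\}$ independently with probability $\lambda$. Let the marks be $t_1<\dots<t_N$, and let $j(t)=1+|\{i:t_i<t\}|$. Run $\pi$ for $H$ simulated events, answering its action $a_t$ with the next unused entry of queue $(j(t),a_t)$. The replay *succeeds* if $N<J$, every request is answered, and $a_{t_j}=b_j$ for all $j\le N$. With $h$ the simulated history, set
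$$Y=(1+1/\nu)^H\,m^N\,g(h)$$
on success and $Y=0$ otherwise. Our estimator extrapolates $\mathbb E_{\rho_c}[Y]$ from several dilations to $c=0$. When $\lambda$ is not small, we use ordinary importance sampling instead.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $\epsilon\le1/4$, open-loop behavior policies achieve the following sample costs.*

*(a) If $\epsilon\ge e^{-\Lambda}$: cost $(1+\lambda\sqrt m)^{CH}$, with expected episode length at most $C\sqrt m\,H$.*

*(b) In all cases: cost $(e^{\Lambda}/\epsilon)^{C\sqrt m}$.*

*(c) For each $\eta>0$: cost $C'\epsilon^{-2-\eta}$, where $C'$ depends only on $m$, $\Lambda$ and $\eta$.*

*The behavior policies depend on neither the environment nor the policies evaluated.*

The proof shows that at $c=0$ a probe leaves the state unchanged and a push applies exactly $K_{b_j}$. The marks then play the role of the ticks.

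The factor $\sqrt m$ balances two costs. Short batches run out, which costs a weight of about $e^{H/\nu}$. Long batches cause about $\Lambda m\nu\lambda$ unwanted ticks, and cancelling them costs an exponential in that number. The two agree at $\nu\approx1/(\lambda\sqrt m)$.

In the discounted setting, no unusually long sessions are needed, because a user's departure is itself a slow latent change.

**Corollary 1.** *Suppose rewards in $[0,1]$ are observed, and each session ends with probability $1-\gamma$ after every event. For $\epsilon\le1/4$, the normalized discounted values $(1-\gamma)\mathbb E^\pi\sum_{t\ge1}\gamma^{t-1}r_t$ of a $\lambda$-slow POMDP can be estimated from these sessions with sample cost*
$$\epsilon^{-O\left(\sqrt m\,(1+\lambda/(1-\gamma))\right)}.$$

### 4.2 The Limits of Adaptive Exploration

Adaptivity cannot improve the order of the exponent.

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ such that the following holds whenever $\Lambda\ge C_0$. There is a class $\Pi$ with $\log|\Pi|=O(\Gamma^2)$ and a family of finite $\lambda$-slow POMDPs on which any learner needs at least*
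$$(1+\lambda\sqrt m)^{c_0H}$$
*episodes to return, with probability $3/4$, a policy of value at least $\max_{\pi\in\Pi}V^\pi-0.1$. The learner may act adaptively, use episodes of any length, and return a policy outside $\Pi$.*

The construction is a combination lock with order $\Lambda$ stages. At each stage, the agent must read the bits behind an unknown set of actions before a tick erases them. The set has size of order $\min(\sqrt m,1/\lambda)$.

Theorems 1 and 2 give minimax complexity $e^{\Theta(\Lambda\sqrt m)}$ when $\lambda\sqrt m\le1$. At $\lambda=1$ they recover the classical $m^{\Theta(H)}$.

### 4.3 The Impact of the Aggregation Horizon

Mladenov et al. [2019] collect data by *$k$-aggregated uniform exploration*: each block of $k$ events uses an independent uniformly random action. We determine its sample complexity when the target policies remain arbitrary event-level policies.

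**Theorem 3.** *Let $k\lambda\le1/100$ and $\Lambda\ge4$.*

*(a) For $e^{-\Lambda}\le\epsilon\le1/4$, $k$-aggregated uniform exploration has sample cost at most $(k\lambda)^{-C_m\Lambda}$, where $C_m$ depends only on $m$.*

*(b) There are two $\lambda$-slow POMDPs and two constant policies, whose values differ by at least $1/2$ in each, such that identifying the better policy with probability $3/4$ requires at least $\frac18(k\lambda)^{-(\Lambda/4-2)}$ such episodes, of any length.*

For fixed $\Lambda>8$, the cost is therefore bounded as $H\to\infty$ exactly when $k\lambda$ stays bounded away from zero. This establishes a worst-case form of the conjecture that aggregation improves the behavior policy. Since (b) applies to every estimator, no regularizer or state representation can recover this benefit from event-level logs.

## 5 Related Work

Agnostic policy search goes back to Kearns et al. [1999], and our lower bound builds on the combination locks of Krishnamurthy et al. [2016]. Jia et al. [2023] avoid the exponential cost by restricting the policy class. Sekhari et al. [2021] assume low rank and extrapolate rewards in time. For slow POMDPs with unrestricted states and policies, we know of no earlier improvement on the generic bound of order $\min(m^H,|\Pi|)$.

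Positive results for POMDPs use revealing observations [Liu et al., 2022], belief and outcome coverage [Uehara et al., 2023; Zhang and Jiang, 2025], belief-space covers [Zhu and Lu, 2026] or mixing [Hu and Wager, 2023]. Coverage and revealing conditions can still leave evaluation exponentially hard [Jajoo, 2026]. The closest model is the episodic latent bandit of Kwon et al. [2022]. Their latent state is static, their episodes are capped at $H$ events, and their bound is exponential in the smaller of $H$ and the number of latent states.

Action repetition and small advantages are studied by Mladenov et al. [2019], Tallec et al. [2019] and Metelli et al. [2020], and persistent exploration by Dabney et al. [2021]. We aggregate only the behavior policy, so the learned policy suffers no aggregation loss.

Our estimator borrows two ideas. Replay by rejection is due to Li et al. [2011], and queue-based replay appears in Mandel et al. [2016]. Amplifying a disturbance and extrapolating it to zero is the principle of SIMEX [Cook and Stefanski, 1994] and of zero-noise extrapolation in quantum computing [Temme et al., 2017; Li and Benjamin, 2017]. The signed inversion in Theorem 3(a) resembles the error cancellation of Temme et al. Cortez et al. [2022] use polynomial extrapolation in experiments with interference.

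## 6 Concluding Remarks

For a fixed action set, the difficulty of policy learning in a slow POMDP is governed by the expected number of latent ticks. Temporally aggregated exploration attains the optimal order of the exponent, and event-level uniform exploration does not.

The results are statistical. The constants are large, and we give no efficient way to search $\Pi$. Open directions include: (i) states that move slightly at every event, as in the original deterministic Choc–Kale model, which our notion of slowness excludes; (ii) transitions that depend on rapidly changing contexts or on realized observations; and (iii) episodes capped at exactly $H$ events.

## A Technical Results

Matrices carry the norm $\|W\|=\sup_s\sum_{s'}|W(s,s')|$. Put $G_a=K_a-I$, so that $T_a=I+\lambda G_a$ and $\|G_a\|\le2$. Let $D_a(z)$ be the diagonal matrix with entries $O(s,a,z)$. Taking entrywise absolute values and using $\sum_zD_a(z)=I$ gives, for any complex matrices $W_i$,
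$$\sum_{z_1,\dots,z_n}\big|\mathfrak b_0W_0D_{a_1}(z_1)W_1\cdots D_{a_n}(z_n)W_n\mathbf 1\big|\le\prod_{i=0}^n\|W_i\|.\tag{1}$$
This inequality is the reason the sizes of $\mathcal S$ and $\mathcal Z$ never appear.

We also use the standard median-of-means bound: $O((1+\mathbb E[X^2]/\epsilon^2)\log(2/\delta))$ independent copies of $X$ estimate $\mathbb E X$ within $\epsilon$ with probability $1-\delta$. A union bound extends this to a finite policy class.

### A.1 Analysis of Temporal Extrapolation

Fix $L\ge4$ and $R=6L$, and assume
$$\lambda\le\frac1{25L},\qquad 8R\lambda\nu\le1.\tag{2}$$
With $N\sim\mathrm{Bin}(H-1,\lambda)$, define
$$B=m\,e^{2R+8R\lambda\nu m},\qquad M=(1+1/\nu)^H\Big(\mathbb E\big[\mathbb 1_{N<J}B^{2N+2}\big]\Big)^{1/2}.$$
Since $B\ge m$, we have $\mathbb E_{\rho_c}[Y^2]\le M^2$ for all $c\ge1$.

**Lemma 1 (Frozen replay).** *For every $\pi$ there is an analytic function $f$ on $\{|c|<R\}$ such that $|f|\le M$, $f(c)=\mathbb E_{\rho_c}[Y]$ for $c\in[1,L]$, and $|f(0)-V^\pi|\le\Pr(N\ge J)$.*

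*Proof.* Averaging over its duration, a probe of $a$ that stores $z$ acts by $D_a(z)\Phi_a(c)$, where
$$\Phi_a(c)=\sum_{i\ge1}\tfrac1c\big(1-\tfrac1c\big)^{i-1}T_a^i=I+c\lambda G_a\big(I-(c-1)\lambda G_a\big)^{-1}.$$
A push of $b$ acts by
$$\Psi_b(c)=I+\frac{e^{cG_b}-I}{c}.$$
By (2), $2\lambda(R+1)\le1/2$. Both closed forms are therefore analytic for $|c|<R$, and
$$\|\Phi_a(c)\|\le1+4R\lambda,\quad \|\Psi_b(c)\|\le e^{2R},\quad \Phi_a(0)=I,\quad \Psi_b(0)=K_b.$$

Condition on the marks, with $N<J$, and on all $n_{j,a}$ and $b_j$. Only the first $N+1$ rounds affect $Y$. Their stored observations $\mathbf z$ have probability
$$P_c(\mathbf z)=\mathfrak b_0\prod_{j=1}^{N+1}\Bigg[\bigg(\prod_{a=1}^m\prod_{i=1}^{n_{j,a}}D_a(z_{j,a,i})\Phi_a(c)\bigg)\Psi_{b_j}(c)\Bigg]\mathbf 1,$$
with products in chronological order. Let $\bar Y(\mathbf z)$ be the mean of $Y$ over the randomization of $\pi$. It does not depend on $c$. For complex $c$, define
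$$f(c)=\mathbb E\Big[\mathbb 1_{N<J}\sum_{\mathbf z}\bar Y(\mathbf z)P_c(\mathbf z)\Big].$$
The expectation is over the conditioning variables, whose law also does not depend on $c$. Thus $f(c)=\mathbb E_{\rho_c}[Y]$ on $[1,L]$.

By (2),
$$\mathbb E(1+4R\lambda)^{n_{j,a}}=(1-4R\lambda\nu)^{-1}\le e^{8R\lambda\nu}.$$
Inequality (1) then bounds the sum of the absolute values of all terms of $f(c)$ by
$$(1+1/\nu)^H\,\mathbb E[\mathbb 1_{N<J}B^{N+1}]\le M.$$
So $f$ is a pointwise limit of uniformly bounded analytic functions, and is analytic by Vitali's theorem.

At $c=0$, the formula for $P_c$ describes the following experiment. The state $s_j$ stays fixed during sweep $j$, queue $(j,a)$ holds independent draws from $O(s_j,a,\cdot)$, and $s_{j+1}\sim K_{b_j}(s_j,\cdot)$.

Fix marks with $N<J$ and a history $h=(a_t,z_t)_{t\le H}$. Let $u_{j,a}$ be the number of requests that $h$ makes to queue $(j,a)$. Since $\sum_{j,a}u_{j,a}=H$, all queues are long enough with probability exactly $(1+1/\nu)^{-H}$. Independently, the pushes match $h$ with probability $m^{-N}$. Given both events, the replay generates $h$ with probability
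$$\prod_{t\le H}\pi(a_t\mid h_{t-1})\sum_{s_1,\dots,s_{N+1}}\mathfrak b_0(s_1)\prod_{j\le N}K_{a_{t_j}}(s_j,s_{j+1})\prod_{t\le H}O(s_{j(t)},a_t,z_t).$$
This is the probability of $h$ under $\pi$ in $\mathcal M$, given that the ticks before event $H$ occur at the marks. The weight in $Y$ cancels the two preceding factors. Hence $f(0)=\mathbb E^\pi[g\,\mathbb 1_{N<J}]$, where $N$ now counts those ticks. ∎

**Lemma 2 (Extrapolation).** *Let $\kappa=\frac{\sqrt L+1}{\sqrt L-1}\le3$. For each $d\ge1$ there are nodes $c_0,\dots,c_d\in[1,L]$ and real weights $w_i$ with $\|w\|_1\le\kappa^d$ such that every analytic $f$ with $|f|\le M$ on $\{|c|<R\}$ satisfies*
$$\Big|f(0)-\sum_iw_if(c_i)\Big|\le M2^{-d}.$$

*Proof.* Take the extreme points of the degree-$d$ Chebyshev polynomial rescaled to $[1,L]$, and let $w_i$ be the Lagrange basis polynomials evaluated at $0$. The $w_i$ alternate in sign, as do the values $\pm1$ of the Chebyshev polynomial at the nodes. So $\|w\|_1$ is the absolute value of that polynomial at $0$, namely $(\kappa^d+\kappa^{-d})/2$.

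Let $p$ be the degree-$d$ Taylor polynomial of $f$ at $0$. Then $f(0)=p(0)=\sum_iw_ip(c_i)$. Cauchy's estimates give $|f-p|\le M\sum_{j>d}6^{-j}\le M6^{-d}$ on $[1,L]$. Multiplying by $\|w\|_1\le3^d$ proves the claim. ∎

**Lemma 3.** *If (2) holds and $\Pr(N\ge J)\le\epsilon/4$, then a mixture of the policies $\rho_c$ has sample cost $O\big((M/\epsilon)^{2+2\log_2\kappa}\big)$.*

*Proof.* Take $d=\lceil\log_2(4M/\epsilon)\rceil$. In each episode, run $\rho_{c_i}$ with probability $|w_i|/\|w\|_1$, and set
$$X=\|w\|_1\,\mathrm{sign}(w_i)\,Y.\tag{3}$$
Lemmas 1 and 2 give $|\mathbb EX-V^\pi|\le\epsilon/2$. Also,
$$\mathbb EX^2\le\kappa^{2d}M^2\le9M^2(4M/\epsilon)^{2\log_2\kappa}.$$
Apply median-of-means with accuracy $\epsilon/2$. ∎

**Proof of Theorem 1.** Put $u=\lambda\sqrt m$. Concavity gives $\Gamma\ge\Lambda\log(1+\sqrt m)$. Together with $u/(1+u)\le\log(1+u)\le u$, this yields
$$\Lambda\le2\Gamma,\qquad \Lambda\log m\le2\Gamma,\qquad \frac{\Lambda\sqrt m}{1+u}\le\Gamma\le\Lambda\sqrt m.\tag{4}$$
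Importance sampling from $H$ uniform actions has weights at most $m^H$, and hence sample cost $O(m^{2H}/\epsilon^2)$.

*(a)* Here $\Lambda\ge\log4$ and $1/\epsilon\le e^{2\Gamma}$. If $\lambda>1/100$, then $H\log m\le200\Gamma$ and importance sampling suffices. Otherwise take
$$L=4,\qquad R=24,\qquad J=\lceil5\Lambda\rceil\le6\Lambda,\qquad 1/\nu=192\,u(1+u).$$
Then (2) holds, and
$$\Pr(N\ge J)\le2^{-J}\,\mathbb E2^N\le2^{-J}e^\Lambda\le e^{-2\Lambda}\le\epsilon/4.$$
Moreover, $1+1/\nu\le(1+u)^{193}$ and $\log B=\log m+48+\sqrt m/(1+u)$. By (4),
$$M\le(1+1/\nu)^HB^J=e^{O(\Gamma)}.$$
Lemma 3 gives the sample cost. The expected episode length is at most $J(4m\nu+1/\lambda)=O(\sqrt m\,H)$.

*(b)* If $\log(1/\epsilon)\le H$, apply (a) with $\lambda$ increased to $\max(\lambda,\log(1/\epsilon)/H)$, and use the last inequality of (4). Otherwise $m^{2H}\le\epsilon^{-2\log m}$, and importance sampling suffices.

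*(c)* Choose $L\ge4$ with $2\log_2\kappa\le\eta$. If $\lambda>1/(25L)$, then $H<25L\Lambda$ and importance sampling suffices. Otherwise take $\nu=1/(8R\lambda m)$ and any $J$ with $\Pr(N\ge J)\le\epsilon/4$. Then $B=me^{2R+1}$ and
$$M\le B\exp\big(8Rm\Lambda+\Lambda B^2/2\big).$$
This depends only on $m$, $\Lambda$ and $\eta$, so Lemma 3 completes the proof. ∎

**Proof of Corollary 1.** Add an absorbing state with a null observation and zero reward, entered with probability $1-\gamma$ at each event. The new POMDP is $\min(1,\lambda+1-\gamma)$-slow. Its episodes are the given sessions, padded with null observations, and its expected reward at event $t$ is $\gamma^{t-1}\mathbb E^\pi r_t$.

Take $H=\lceil\log(2/\epsilon)/(1-\gamma)\rceil$, so that $(1-\gamma)H\le3\log(1/\epsilon)$. The expected $H$-event average reward, multiplied by $(1-\gamma)H$, is within $\gamma^H\le\epsilon/2$ of the target. Apply Theorem 1(b) with accuracy $\epsilon/(6\log(1/\epsilon))\ge\epsilon^3$. ∎

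### A.2 Analysis of Adaptive Exploration

We may assume $\lambda\le1/2$, since reducing $\lambda$ to $1/2$ changes $\Lambda$ and $\Gamma$ by at most a factor of two. Set
$$J=\lfloor\Lambda/7200\rfloor,\qquad r=\big\lfloor\min(1/\lambda,\sqrt m/1440)\big\rfloor,\qquad q=r\lambda\le1.$$
Actions $1$ and $2$ are *commit* actions. If $r\ge1$, choose $r$ disjoint groups of other actions, each of size $v=\lfloor(m-2)/r\rfloor\ge m/(2r)$.

A *key* is $\omega=(\sigma_j,E_j)_{j\le J}$, where $\sigma_j\in\{1,2\}$ and $E_j$ contains one action from each group. If $r=0$, each $E_j$ is empty.

In the environment $\mathcal M_\omega$, ticks divide time into epochs that alternate between *rest* and *work*, starting with rest. The state holds the epoch number, a stage $j$ (initially $1$), a bit $y$ (initially $0$), and a vector $x\in\{0,1\}^m$. The vector is drawn uniformly afresh at the start of each work epoch.

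Observations give the epoch number and stage. In a work epoch, action $a$ also shows $x_a$, independently with probability $q$ at each event. The stage and $y$ change only when a work epoch ends under a commit action $a$:

- If $j\le J$, the stage increases by one. If $a=\sigma_j$, then $\bigoplus_{b\in E_j}x_b$ is added to $y$ modulo $2$. Otherwise a fresh fair bit is added.
- If $j=J+1$, the agent *wins* if $a-1=y$ and *loses* otherwise.

An agent that has made no guess after $180J$ work epochs loses. Winning and losing are absorbing. The reward is $1$ in the winning state and $0$ elsewhere. The state changes only at ticks, so $\mathcal M_\omega$ is $\lambda$-slow.

**Lemma 4.** *For each $\omega$, some policy $\pi_\omega$ has value at least $0.9$ in $\mathcal M_\omega$.*

*Proof.* In a work epoch of stage $j\le J$, the policy plays each member of $E_j$ until its bit is shown. It then plays $\sigma_j$ until it sees that the epoch has ended. It therefore always knows $y$, and guesses correctly at stage $J+1$. The first observation of a rest epoch reveals the current stage, and the policy then switches to its opening action for the next work epoch. So it never commits by accident.

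If $r\ge1$, each work epoch before the guess ends in a commit with probability
$$\left(\frac{q(1-\lambda)}{q(1-\lambda)+\lambda}\right)^r\ge(1+2/r)^{-r}>\frac18.$$
If $r=0$, this probability is $1$. Without the cap on epochs, the expected number of work epochs needed is at most $8J+1\le9J$. By Markov's inequality, the policy loses with probability at most $1/20$. The first $360J$ epochs have expected total length $360J/\lambda\le H/20$. The value is thus at least $1-1/20-1/20$. ∎

An episode *covers* $\omega$ if, for every $j\le J$, its $j$th commit uses $\sigma_j$ and all bits of $E_j$ were shown in that epoch. Let $\mathcal M_0$ be the environment in which every commit before the guess adds a fresh fair bit to $y$.

**Lemma 5.** *For any behavior in $\mathcal M_0$, an episode covers an independent uniformly random key with probability at most $p=e^{-\Omega(\Gamma)}$.*

*Proof.* If $r=0$, the probability is at most $2^{-J}$. In this case $\sqrt m<1440$, so $\Gamma=O(J)$.

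Let $r\ge1$ and $s=Jr$. Let $S$ count the events at which a bit is shown. Let $n_{j,i}$ count the distinct actions of group $i$ shown in the epoch of the $j$th commit. By the AM–GM inequality, the fraction of keys covered is at most
$$2^{-J}\prod_{j,i}\frac{n_{j,i}}v\le2^{-J}\Big(\frac S{sv}\Big)^s.$$

Ticks and showing times do not depend on the actions. So $S$ is dominated by a sum of $180J$ independent copies of $S_1$, the count in one complete work epoch. With $\phi=1+q(e^{1/(4r)}-1)\le1+\lambda/2$,
$$\mathbb Ee^{S_1/(4r)}=\frac{\lambda\phi}{1-(1-\lambda)\phi}\le2\phi\le e.$$
Jensen's inequality gives $\mathbb Ee^{S/(720r)}\le e^J\le e^s$. Since $S^s\le(720rs/e)^se^{S/(720r)}$, we get $\mathbb ES^s\le(720rs)^s$. The covering probability is therefore at most
$$2^{-J}\big(1440\,r^2/m\big)^{Jr}\le\big(r/\sqrt m\big)^{Jr}.$$

If $\lambda\sqrt m\le1440$, then $r\log(\sqrt m/r)\ge r\ge\sqrt m/2880$. Otherwise $r\log(\sqrt m/r)\ge\log(\lambda\sqrt m)/(2\lambda)$. In both cases $Jr\log(\sqrt m/r)=\Omega(\Gamma)$. ∎

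**Proof of Theorem 2.** Let $\Pi=\{\pi_\omega\}$. We have $Jr\le H\min(1,\lambda\sqrt m)\le2\Gamma$. By (4), $\log|\Pi|\le J+Jr\log m=O(\Gamma^2)$.

Suppose a learner succeeds with $n$ episodes, and run its output for $H$ events as episode $n+1$. By Lemma 4, this episode is won with probability at least $\frac34\cdot0.8=0.6$ in every $\mathcal M_\omega$.

Until the guess, observations have the same conditional laws in $\mathcal M_\omega$ and $\mathcal M_0$. If an episode reaches the guess without covering $\omega$, then $y$ contains an unobserved fair bit, and the guess wins with conditional probability $1/2$ in both environments. Hence every transcript with no covering episode has the same probability in both. It follows that
$$0.6\le\tfrac12+\Pr\nolimits_{\mathcal M_0}(\text{one of the }n+1\text{ episodes covers }\omega).$$
Averaging over $\omega$ and using Lemma 5 gives $(n+1)p\ge0.1$. For $C_0$ large enough and $c_0$ small enough, $n\ge e^{c_0\Gamma}$. ∎

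### A.3 Analysis of the Aggregation Horizon

Put $\tau=k\lambda\le1/100$. Implied constants in this subsection may depend on $m$.

**Proof of Theorem 3(a).** We use the uniform logs to imitate the behavior policy of Theorem 1(a). Its statistic (3) satisfies $|\mathbb EX-V^\pi|\le\epsilon/2$ and $|X|\le X_{\max}=e^{O(\Lambda)}$.

Its schedule consists of at most $(m+1)J=O(\Lambda)$ constant-action runs. Let $\ell$ be the total length. The mean of $e^{\lambda\cdot\text{duration}}$ is at most $1+5\lambda$ for a probe, $(1-5\lambda\nu)^{-1}\le2$ for a batch of probes, and $e^5$ for a push. Therefore
$$\mathbb Ee^{\lambda\ell}\le(2^me^5)^J=e^{O(\Lambda)}.\tag{5}$$

*Embedding the schedule.* Draw a schedule and, independently, a sequence of *base blocks* of length $k$ with uniform actions $\alpha_1,\alpha_2,\dots$. To realize a run of action $a$, skip blocks with other actions, and use blocks with action $a$ until the run is complete. Discard the rest of the last block used.

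Let $n$ be the number of blocks consumed. For $i\le n$, let $\theta_i\in[0,1]$ be the unused fraction of block $i$, and put $\theta_i=0$ for $i>n$. These quantities do not depend on the observations.

At most $\ell/k+O(\Lambda)$ matching blocks are needed, and each block matches with conditional probability $1/m$. By (5) and a Chernoff bound, there is $n_0=O(\Lambda/\tau)$ with
$$X_{\max}\Pr(n>n_0)\le\epsilon/8.$$

*Cancelling unused events.* Condition on the schedule's draws and the $\alpha_i$, with $n\le n_0$. Compute $X$ from the used events. Let $F(W_1,\dots,W_{n_0})$ be its mean when the matrix $W_i$ is applied to the state after block $i$. This expression is multilinear in the $W_i$, and (1) gives $|F|\le X_{\max}\prod_i\|W_i\|$ for complex matrices.

Put $U_i=T_{\alpha_i}^k$, so that $\|U_i-I\|\le2\tau$, and define
$$W_i(x)=\sum_{j\ge0}\binom{-\theta_i}jx^j(U_i-I)^j,\qquad \varphi(x)=F\big(W_1(x),\dots,W_{n_0}(x)\big).$$
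Then $W_i(1)=T_{\alpha_i}^{-k\theta_i}$. This is an identity of power series in $T_{\alpha_i}-I$, which converge absolutely because $(1+2\lambda)^k-1<1$. Thus $W_i(1)$ cancels exactly the unused events of block $i$, and $\varphi(1)$ is the conditional mean of $X$ under the intended schedule.

The binomial coefficients have absolute value at most $1$. So for $|x|\le2$,
$$|\varphi(x)|\le X_{\max}(1-4\tau)^{-n_0}=e^{O(\Lambda)}.$$
For a suitable $d=\Theta(\Lambda)$, the degree-$d$ Taylor polynomial of $\varphi$ at $0$ therefore approximates $\varphi(1)$ within $\epsilon/8$.

Let $\mathcal E=\{\mathbf e\in\mathbb Z_{\ge0}^{n_0}:|\mathbf e|\le d\}$, where $|\mathbf e|=\sum_ie_i$. Then $|\mathcal E|=\binom{n_0+d}d=\tau^{-O(\Lambda)}$. Expanding each $(U_i-I)^j$ writes the Taylor approximation as
$$\sum_{\mathbf e\in\mathcal E}\beta_{\mathbf e}\,F\big(U_1^{e_1},\dots,U_{n_0}^{e_{n_0}}\big),\qquad |\beta_{\mathbf e}|\le2^d|\mathcal E|.\tag{6}$$
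The coefficients $\beta_{\mathbf e}$ are known functions of the $\theta_i$.

*Estimating (6).* Given a logged episode of $n_0+d$ blocks, draw a schedule and an independent uniform $\mathbf e\in\mathcal E$. Parse the log as $n_0$ base blocks, with $e_i$ extra blocks after the $i$th. If $n\le n_0$ and every extra block repeats the action of its base block, output
$$|\mathcal E|\,m^{|\mathbf e|}\,\beta_{\mathbf e}\,X.$$
Otherwise output $0$.

Given $\mathbf e$, the base actions are independent and uniform, and the extra blocks match with probability $m^{-|\mathbf e|}$. So the mean output is the expectation of (6) over the event $n\le n_0$. Its bias for $V^\pi$ is at most $\epsilon/2+\epsilon/8+\epsilon/8$. The output is bounded by $|\mathcal E|^2(2m)^dX_{\max}=\tau^{-O(\Lambda)}$. Median-of-means with accuracy $\epsilon/4\ge e^{-\Lambda}/4$ completes the proof. ∎

**Proof of Theorem 3(b).** Let $J$ be the largest odd integer at most $\Lambda/4$. Put $\chi(1)=1$, $\chi(2)=-1$, and $\chi(a)=0$ otherwise. Let $t_1<t_2<\cdots$ be the ticks, with $t_0=0$.

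For $\sigma=\pm1$, the environment holds a tick counter and a sign $y$, initially $\sigma$. At ticks $t_1,t_3,\dots,t_{2J-1}$, it multiplies $y$ by an independent sign with mean $\chi(a)$, where $a$ is the current action. Through tick $t_{2J}$, observations are blank and rewards are zero. Afterwards the state is absorbing, $y$ is shown, and the reward is $(1+y)/2$.

Always playing $1$ ends with $y=\sigma$, and always playing $2$ ends with $y=-\sigma$. One of these policies has value $0$, and the other has value at least $1-2J/\Lambda\ge1/2$. Choosing between them therefore identifies $\sigma$.

Give the learner the entire action sequence, the even ticks $t_2,\dots,t_{2J}$, and the final $y$. These determine the log. The actions and even ticks have the same law under both signs. Given them, the odd ticks are independent, and $t_{2i-1}$ is uniform on the $\ell_i$ events strictly between $t_{2i-2}$ and $t_{2i}$. Thus $y$ has conditional mean $\sigma\mu$, where $\mu=\prod_{i\le J}\mu_i$ and $\mu_i$ is the average of $\chi(a_t)$ over the $i$th gap.

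Condition on the even ticks and on the actions of all blocks that meet gaps before the $i$th. At most one block meeting gap $i$ is then fixed, and the others contribute independent mean-zero terms to $\mu_i$. The block weights in $\mu_i$ sum to $1$ and are each at most $k/\ell_i$. So the conditional mean of $\mu_i^2$ is at most $k/\ell_i$.

The $\ell_i$ are independent with $\Pr(\ell_i=l)=l\lambda^2(1-\lambda)^{l-1}$, which gives $\mathbb E[1/\ell_i]=\lambda$. Hence $\mathbb E\mu^2\le\tau^J$.

The Hellinger affinity between the two laws of one episode is $\mathbb E\sqrt{1-\mu^2}\ge1-\tau^J$. For $n$ episodes it is at least $1-n\tau^J$. Success with probability $3/4$ under both signs requires total variation at least $1/2$, and hence affinity at most $\sqrt3/2<7/8$. Therefore
$$n\ge\tfrac18\tau^{-J}\ge\tfrac18\tau^{-(\Lambda/4-2)}.\qquad∎$$
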